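# Delay margin and sharp high-gain error constants for motion camouflage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justh and Krishnaprasad showed that their motion camouflage steering law, with a large enough gain $\mu$, brings a pursuer close to motion camouflage at some instant. We study the same law with a delay $\tau$, for a unit-speed pursuer and an evader of speed at most $\nu<1$, in any dimension $d\ge2$. We assume that the initial range is large compared with $1/\mu$, and that a small number $\eta$ bounds both the sensor error and the change in the evader's velocity over time $1/\mu$.

From states near camouflage, the angular error stays $O(\eta)$ until the range is of order $1/\mu$, and the miss distance is $O(\eta/\mu)$, up to exponentially decaying terms. These estimates hold if and only if $\mu\tau<\pi/2$. The same threshold applies to all initial states other than pure recession if $\nu\le0.65$, or if the steering command is suitably clipped. The condition $\mu\tau\le1/e$ suffices for every $\nu<1$. For noise-free pursuit of constant-speed evaders with bounded curvature, we also find the exact leading constants of the worst-case error and miss distance as $\mu\to\infty$ with $\mu\tau$ fixed.

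## I. Introduction

An animal that approaches its target along a line of sight of fixed direction produces no optical flow against the distant background. This is one form of motion camouflage, a strategy proposed by Srinivasan and Davey [1] in connection with the flight of hoverflies. To use it, a pursuer must hold the geometry throughout the approach, using measurements that arrive late.

Justh and Krishnaprasad [2] introduced the *motion camouflage proportional guidance* (MCPG) law, in which the pursuer's curvature is a gain $\mu$ times the transverse relative velocity. They measured progress by a function $\Gamma\in[-1,1]$ that equals $-1$ in camouflaged approach. They proved that for a slower planar evader with bounded continuous curvature, if $\Gamma(0)<1$ and $\epsilon>0$, a sufficiently high gain gives $\Gamma\le-1+\epsilon$ at some time.

Reddy, Justh and Krishnaprasad extended this result to three dimensions and variable speeds [3]. In the work closest to ours [4], they added a sensorimotor delay and derived sufficient constraints on gain, delay and relative speed. Random evaders and sensor noise are treated in [5], [6]. The recent papers [7], [8] prove capture for other steering laws.

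Here we ask when the delayed law *sustains* camouflage up to the closest approach, and how accurately. Proposition 1 gives a necessary and sufficient condition, under the assumptions on range and $\eta$ stated above. It contains the result of [2] and needs no curvature bound on the evader.

Proposition 2 gives the exact high-gain performance against evaders of speed $\nu$ and curvature at most $\kappa$, in the absence of noise. For $\mu\tau\le1/e$, the worst angular error outside short initial and terminal phases is asymptotic to
$$\frac{\nu^2\kappa}{(1-\nu)\mu}.$$
The worst miss distance is asymptotic to a constant times $\mu^{-2}$, and we identify the constant. To our knowledge, both constants are new even in the undelayed planar setting. Proposition 3 shows that, as $\tau\to0$, no steering law with the same delay can improve this angular error at $\mu\tau=1/e$ by more than a factor $e$.

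Several ingredients are classical. The number $\pi/2$ is the stability limit of a linear delay equation [9], [10], and it is familiar for the delayed phase-locked loop [11], whose equation appears below. Our treatment of that equation uses the $1/e$ non-oscillation argument [12], an overshoot estimate in the manner of Wright [13], and a Popov-type frequency inequality [14]. The miss distance is computed by the adjoint method [15]. Our contribution is to obtain sharp statements for the nonlinear engagement, uniformly over the evader's maneuvers and through the singular terminal phase.

## II. Pursuit-evasion model

Fix $d\ge2$ and $0<\nu<1$. The pursuer and evader move in $\mathbb R^d$ according to
$$\dot{\mathbf r}_p=\mathbf x,\quad |\mathbf x|=1,\qquad \dot{\mathbf r}_e=\mathbf v,\quad |\mathbf v|\le\nu .$$
Put $\mathbf r=\mathbf r_e-\mathbf r_p$, $\rho=|\mathbf r|$ and $\mathbf n=\mathbf r/\rho$. The baseline in [2] is $-\mathbf r$, which gives the same cost function and the same law. Note that $1-\nu\le|\dot{\mathbf r}|\le2$.

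### A. Cost function

The cost function of [2], the corresponding angular error, and the transverse relative velocity are
$$\Gamma=\frac{\mathbf n\cdot\dot{\mathbf r}}{|\dot{\mathbf r}|},\qquad \gamma=\arccos(-\Gamma),\qquad \mathbf w=\dot{\mathbf r}-(\mathbf n\cdot\dot{\mathbf r})\mathbf n=\rho\,\dot{\mathbf n}.$$
We call $\Gamma=-1$ *exact camouflage* and $\Gamma=1$ *pure recession*.

Write $\mathbf p\wedge\mathbf q=\mathbf p\mathbf q^T-\mathbf q\mathbf p^T$, and give skew-symmetric matrices the norm $|M|^2=\frac12\operatorname{tr}M^TM$. Then $|\mathbf p\wedge\mathbf q|\le|\mathbf p||\mathbf q|$ and $|M\mathbf q|\le|M||\mathbf q|$. Set
$$\Omega=\dot{\mathbf r}\wedge\mathbf n=\mathbf w\wedge\mathbf n,\qquad |\Omega|=|\mathbf w|=|\dot{\mathbf r}|\sin\gamma .$$

Let $V=-\dot\rho$ be the closing speed, $c=\mathbf n\cdot\mathbf x$, and $b=(1-\nu)/4$. Since $\mathbf x-\mathbf v=V\mathbf n-\mathbf w$ and $\mathbf x\cdot(\mathbf x-\mathbf v)\ge1-\nu$,
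$$cV\ge4b-|\Omega|. \tag{1}$$
Thus $V$ cannot vanish while $|\Omega|\le2b$, and
$$|\Omega|\le2b,\ \ V>0\quad\Longrightarrow\quad V\ge2b,\ \ c\ge b. \tag{2}$$

### B. Feedback law

Measurements begin at $t=0$. The pursuer flies straight on $[0,\tau]$ and then follows
$$\dot{\mathbf x}(t)=\mu\,\Pi\big(\Omega(t-\tau)+N(t)\big)\,\mathbf x(t). \tag{3}$$
Here $N$ is a measurable skew-symmetric sensor error. The map $\Pi$ is the nearest-point projection onto the ball of radius $m\in(0,\infty]$, so it limits the pursuer's curvature to $\mu m$. The case $m=\infty$ is the unclipped law. With $\tau=0$, $N=0$ and $m=\infty$, (3) is the law of [2] for $d=2$ and the unit-speed law of [3] for $d=3$. Solutions exist and are unique as long as $\rho>0$.

We write $k=\mu\tau$ and use the following hypotheses:

- **(A1)** $\mathbf v$ is continuous and $|\mathbf v|\le\nu<1$;
- **(A2)** $|N|\le\eta$, and $|\mathbf v(t)-\mathbf v(t')|\le\eta$ whenever $|t-t'|\le1/\mu$, where $0\le\eta\le\eta_0$;
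- **(A3)** $\Gamma(0)\le\bar\Gamma$, where $-1\le\bar\Gamma<1$;
- **(A4)** $\mu\rho(0)\ge R_0$.

The constant $\eta_0$ will be small and $R_0$ large. Without noise, an evader of constant speed $\nu$ and curvature at most $\kappa$ has $\eta=\nu^2\kappa/\mu$.

## III. The high-gain limit

In the calculations we use the time $s=\mu t$ and multiply all lengths by $\mu$. The gain becomes $1$, the delay becomes $k$, and the initial range becomes $R=\mu\rho(0)$. A prime denotes $d/ds$, and
$$y_k(s)=y(s-k),\qquad \|y\|_s=\max_{[s-k,s]}|y|.$$
Constants denoted by $C$ depend only on $d,\nu,k,m,\bar\Gamma$.

We use the following classical fact [9], [10]. For $c>0$ and $ck<\pi/2$, the equation $y'=-cy_k$ is exponentially stable. For $ck\ge\pi/2$, the function $\zeta+ce^{-k\zeta}$ has a zero with $\operatorname{Re}\zeta\ge0$.

### A. The frozen system

Holding $\mathbf n$ and $\mathbf v$ constant gives the *frozen system*
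$$\mathbf x=\mathbf x(0)\ \text{ on }[0,k],\qquad \mathbf x'=\Pi\big((\mathbf v-\mathbf x_k)\wedge\mathbf n\big)\mathbf x\ \text{ for }s>k. \tag{4}$$
For this system, $\Gamma$, $\mathbf w$, $\Omega$ and $V$ are computed from $\mathbf n$ and the relative velocity $\mathbf v-\mathbf x$. We say that it *locks* if $\Gamma(s)\to-1$ whenever $|\mathbf v|\le\nu$ and $\Gamma(0)<1$.

For $0\le a<1$ and $\theta=\arcsin a$, define
$$\Phi(k,a)=\int_0^k\Big[a-\sin\max\big\{\theta-(1+a)\sigma,\,-\tfrac\pi2\big\}\Big]d\sigma .$$
The integrand is nonnegative, and its derivative in $\theta$, with $a=\sin\theta$, is at least $-1$. Hence $\Phi(k,a)+2\arcsin a$ is nondecreasing in both variables for $k\le\pi/2$.

**Lemma 1.** Let $k<\pi/2$. The frozen system locks under any one of the following conditions:

- **(L1)** $k\le1/e$;
- **(L2)** $\Phi(k,\nu)<2\arccos\nu$;
- **(L3)** $m<\infty$ and $km<2\arccos\nu$.

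**Proof.** If $\mathbf w(0)=0$, then $\Gamma(0)=-1$ and the solution is constant. Otherwise choose $\mathbf j=\pm\mathbf w(0)/|\mathbf w(0)|$ with $\mathbf v\cdot\mathbf j\ge0$. The vectors $\mathbf x(0)$ and $\mathbf v$ have the same component $\mathbf z$ orthogonal to $\mathbf n$ and $\mathbf j$. Put $L=\sqrt{1-|\mathbf z|^2}$ and $a=(\mathbf v\cdot\mathbf j)/L$. Then $0\le a\le\nu$, because $(\mathbf v\cdot\mathbf j)^2\le\nu^2-|\mathbf z|^2\le\nu^2L^2$.

Substitution shows that the solution of (4) is $\mathbf x=\mathbf z+L(\cos\alpha\,\mathbf n+\sin\alpha\,\mathbf j)$, where
$$\alpha=\alpha_0\ \text{ on }[0,k],\qquad \alpha'=\varphi(\alpha_k), \tag{5}$$
and $\varphi(\alpha)$ is $L(a-\sin\alpha)$ clipped to $[-m,m]$. Let $\theta=\arcsin a$ and $I=(-\pi-\theta,\pi-\theta)$. We may take $\alpha_0\in I\setminus\{\theta\}$. The function $\varphi$ is 1-Lipschitz. Within $I$, it is positive to the left of $\theta$ and negative to the right. By (1), it suffices to prove that $\alpha\to\theta$. This is clear for $k=0$, so let $k>0$.

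*Confinement under (L1).* Let $y=\pm(\alpha-\theta)$, with $y(0)>0$. While $y$ stays positive, it satisfies $0\ge y'\ge-y_k$ for $s>k$. The inequality $y_k<ey$ holds at $s=k$, and it keeps $y$ positive for as long as it holds. If equality first occurred at $s_1$, we would have $y'>-ey$ almost everywhere on $(s_1-k,s_1)$. This would give $y(s_1-k)<e^{ek}y(s_1)\le ey(s_1)$, a contradiction. So $\alpha$ stays between $\alpha_0$ and $\theta$.

*Confinement under (L2) or (L3).* Set $(M_-,M_+)=(k,\Phi(k,a))$ under (L2), and $M_-=M_+=km$ under (L3). In both cases $[\theta-M_-,\theta+M_+]\subset I$. Choose a compact interval $J\subset I$ whose interior contains this interval and $\alpha_0$.

Suppose that $\alpha$ first reaches the boundary of $J$ at time $s_1$, at the upper end. Then $\alpha'(s_1)\ge0$, so $\alpha(s_1-k)\le\theta$. Hence $\alpha(s_0)=\theta$ for some $s_0\in[s_1-k,s_1)$, and necessarily $s_0>k$. Therefore
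$$\alpha(s_1)-\theta\le\int_0^k\max\{\varphi(\alpha(s_0-\sigma)),0\}\,d\sigma\le M_+ .$$
Under (L3), the last step uses $\varphi\le m$. Under (L2), it uses $\alpha(s_0-\sigma)\ge\theta-(1+a)\sigma$, which follows from $\alpha'\le1+a$. This contradicts the choice of $J$. The lower end is excluded in the same way, using $\varphi\ge-\min\{1,m\}$.

*Convergence.* In all cases $\alpha$ stays in a compact subset of $I$. Put $f=\varphi(\alpha)$. Then $f$ is bounded and $|f'|\le|f_k|$ almost everywhere for $s>k$. If $F$ is a primitive of $\varphi$, then $(F(\alpha))'=ff_k$, so $\int_k^Sff_k\,ds$ is bounded in $S$.

For all real $\xi$ we have $\xi^2+\pi\cos\xi\ge\pi^2/4$, since the left side is even, decreases on $[0,\pi/2]$ and increases afterwards. By Plancherel's theorem, every compactly supported Lipschitz function $g$ therefore satisfies
$$k^2\int (g')^2+\pi\int g\,g_k\ge\frac{\pi^2}4\int g^2 .$$
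Take $g=\chi f$, where $\chi$ is the piecewise linear cutoff equal to $1$ on $[1,S]$ and $0$ outside $[0,S+1]$. This gives
$$\Big(\frac{\pi^2}4-k^2\Big)\int_0^Sf^2\,ds\le O(1)\qquad(S\to\infty).$$
Thus $f$ is square integrable and Lipschitz, so $f\to0$. The only zero of $\varphi$ in $I$ is $\theta$, so $\alpha\to\theta$. $\Box$

**Remark.** Direct integration gives
$$\Phi(\tfrac\pi2,a)=\frac\pi2(1+a)-\frac{\theta+\pi/2-\cos\theta}{1+a}.$$
Hence $\Phi(\pi/2,0.65)<1.68<1.72<2\arccos0.65$, and (L2) holds for every $k<\pi/2$ when $\nu\le0.65$. For the value $\nu=0.9$ used in the simulations of [2], it holds for all $k\le1$, since $\Phi(1,0.9)<0.76<0.90<2\arccos0.9$. $\Box$

### B. Bounds and estimates

Throughout this subsection, $k<\pi/2$. We begin with a standard estimate for slowly varying coefficients.

**Lemma 2.** There are $\delta_1,\lambda>0$ and $C_1\ge1$, depending only on $k$ and $b$, with the following property. Let $c:[s_0,s_1]\to[b,1]$ be $\delta_1$-Lipschitz. Let $y$ be a vector-valued function, continuous on $[s_0-k,s_1]$ and absolutely continuous on $[s_0,s_1]$, with
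$$|y'+cy_k|\le\delta_1\|y\|_s+\eta\quad\text{a.e. on }[s_0,s_1].$$
Then $\|y\|_s\le C_1\big(e^{-\lambda(s-s_0)}\|y\|_{s_0}+\eta\big)$ on $[s_0,s_1]$.

**Proof.** For each constant $c\in[b,1]$, the solution operator of $y'=-cy_k$ has norm less than $1/2$ at some time. By Gronwall's inequality, this remains true for nearby $c$. Compactness then gives one time $S>0$ at which all these operators have norm at most $1/4$.

On $[s,s+S]$, compare $y$ with the solution that has the same history and the constant coefficient $c(s)$. For $\delta_1\le1$, Gronwall's inequality gives a constant $K=K(S)$ such that $|y|\le K(\|y\|_s+\eta)$ on this interval, and
$$\|y\|_{s+S}\le(\tfrac14+K\delta_1)\|y\|_s+K\eta .$$
Choose $\delta_1\le1/(4K)$ and iterate, using the first bound on the last incomplete interval. $\Box$

For every vector $\mathbf q$ we have $(\Omega\mathbf q)\wedge\mathbf n=(\mathbf n\cdot\mathbf q)\Omega$. Applying this at time $s-k$, with $\mathbf q=\mathbf x(s)$, gives
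$$\big|(\Omega_k\mathbf x)\wedge\mathbf n-c\,\Omega_k\big|\le2|\Omega_k|\,|\mathbf n-\mathbf n_k|. \tag{6}$$
Since $\mathbf v$ need not be differentiable, we introduce
$$\bar{\mathbf v}(s)=\int_s^{s+1}\mathbf v(\sigma)\,d\sigma,\qquad Y=(\bar{\mathbf v}-\mathbf x)\wedge\mathbf n .$$
By (A2), each of $|\bar{\mathbf v}-\mathbf v|$, $|\bar{\mathbf v}'|$ and $|Y-\Omega|$ is at most $\eta$. Fix
$$\delta=\min\{\delta_1/5,\ b,\ m/3\},\qquad R_1=\max\{9,\ 9/\delta_1\},$$
and require $\eta_0\le\delta/(16C_1)$.

Assume (A1)–(A4). Assume also that *either the frozen system locks, or $\bar\Gamma$ is sufficiently close to $-1$*. We follow the engagement through three phases, decreasing $\eta_0$ and increasing $R_0$ as needed.

**Initial phase.** Each frozen solution with $\Gamma(0)\le\bar\Gamma$ has a time $s_0\ge k$ such that $|\Omega|<\delta/(8C_1)$ and $V>0$ on $[s_0-k,s_0]$. If the system locks, any large $s_0$ will do. If $\bar\Gamma$ is close to $-1$, take $s_0=k$. These conditions are open in the data $(\mathbf n,\mathbf v,\mathbf x(0))$, which range over a compact set. Hence $s_0$ can be chosen below a uniform bound $S_1$.

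In the actual engagement, $\mathbf v$ and $\mathbf n$ change by at most $C(\eta+1/R)$ on $[0,S_1]$. Since $\Pi$ is 1-Lipschitz, Gronwall's inequality shows that $\mathbf x$ stays within $C(\eta+1/R)$ of the frozen solution. By (2), the frozen closing speed is at least $2b$ on $[s_0-k,s_0]$. The actual engagement therefore satisfies
$$\|Y\|_{s_0}\le\frac{\delta}{4C_1},\qquad V>0\ \text{ and }\ \rho>R_1\ \text{ on }[s_0-k,s_0].$$

**Middle phase.** Continue from $s_0$ for as long as $\|Y\|_s\le\delta$ and $\rho\ge R_1$. Then $|\Omega|\le2\delta\le2b$, so (2) gives $V\ge2b$ and $c\ge b$. The clipping is inactive, since $|\Omega_k+N|\le3\delta$. Moreover,
$$|c'|\le|\Omega|/\rho+|\Omega_k|+\eta\le5\delta\le\delta_1 .$$
Differentiating $Y$ gives
$$Y'=\bar{\mathbf v}'\wedge\mathbf n-\big((\Omega_k+N)\mathbf x\big)\wedge\mathbf n+(\bar{\mathbf v}-\mathbf x)\wedge\mathbf w/\rho .$$
Using (6), $|\mathbf n-\mathbf n_k|\le2k/R_1$ and $4k+2<9$, we obtain
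$$|Y'+cY_k|\le3\eta+\frac9{R_1}\big(\|Y\|_s+\eta\big)\le\delta_1\|Y\|_s+4\eta .$$
By Lemma 2,
$$\|Y\|_s\le\tfrac14\delta e^{-\lambda(s-s_0)}+4C_1\eta\le\delta/2 .$$
The bound $\|Y\|_s\le\delta$ is therefore never reached. The phase lasts until the time $s_1$ at which $\rho=R_1$, and
$$|\Omega|\le C(\eta+e^{-\lambda s})\ \text{ on }[s_0-k,s_1],\qquad \frac{R-R_1}2\le s_1\le S_1+\frac{R+2S_1}{2b}. \tag{7}$$

**Terminal phase.** Let $T$ be the first time after $s_1$ at which $\rho=0$ or $V=0$, with $T=\infty$ if there is none. Put $\varepsilon=\eta+e^{-\lambda s_1}$, which can be made as small as we wish. The quantity $\rho Y=(\bar{\mathbf v}-\mathbf x)\wedge\mathbf r$ satisfies an equation with no singular term:
$$(\rho Y)'=(\bar{\mathbf v}'-\mathbf x')\wedge\mathbf r+(\bar{\mathbf v}-\mathbf v)\wedge\mathbf r'.$$
On $[s_1,T)$ we have $\rho\le\min\{R_1,\rho_k\}$ and $|\mathbf x'|\le|Y_k|+2\eta$. Hence
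$$|(\rho Y)'|\le|(\rho Y)_k|+(3R_1+2)\eta .$$
Let $S_2=1+R_1/(2b)$. Gronwall's inequality and (7) give a constant $C_2$ such that
$$\rho|\Omega|\le C_2\varepsilon\qquad\text{for }s_1\le s<\min\{T,s_1+S_2\}. \tag{8}$$
Put $\rho_*=C_2\varepsilon/(2b)$. By (2) and (8), $V\ge2b$ while $\rho\ge\rho_*$. So $\rho$ reaches $\rho_*$ at a time $s_2<T$ with $s_2\le s_1+S_2-1$.

Let $\Delta=\rho_*/b$, which we may assume is at most $b/3$. We claim that $T\le s_2+\Delta$. Otherwise, since $|\mathbf x'|\le3$, the velocity $\mathbf r'$ varies by at most $\eta+3\Delta\le2b$ on $[s_2,s_2+\Delta]$. At the end of this interval,
$$\mathbf r\cdot\mathbf r'\ge|\mathbf r'|\big(\Delta(|\mathbf r'|-2b)-\rho_*\big)\ge|\mathbf r'|\rho_*>0,$$
which contradicts $V>0$.

Thus (8) holds on all of $[s_1,T)$, and
$$\rho(T)\le\rho_*,\qquad \rho(T-\sigma)\ge2b\sigma-2\rho_*\quad(0\le\sigma\le T-s_0). \tag{9}$$

### C. Response to a small maneuver

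In this subsection $k\ge0$ is arbitrary, $N=0$, $|\mathbf v|=\nu$, and $\mathbf v$ is Lipschitz with $|\mathbf v'|\le\eta$. In exact camouflage, if $\beta\in[0,\pi]$ is the angle between $\mathbf v$ and $\mathbf n$, then $c$ and $V$ equal
$$c_\beta=\sqrt{1-\nu^2\sin^2\beta},\qquad V_\beta=c_\beta-\nu\cos\beta .$$
Put $\ell_\beta=|\cos\beta|$ if $d=2$, and $\ell_\beta=1$ if $d\ge3$. This is the largest value of $|\mathbf j\wedge\mathbf n|$ over unit vectors $\mathbf j\perp\mathbf v$. Let $X_\beta$ be the fundamental solution defined by
$$X_\beta=1\ \text{ on }[0,k],\qquad X_\beta'(\sigma)=-c_\beta X_\beta(\sigma-k)\ \text{ for }\sigma>k .$$

**Lemma 3.** Fix $S>0$. Consider a sequence of engagements with $\eta\to0$, and times $s_*\ge S+k$ with $\rho(s_*)\to\infty$. Suppose that $\Omega=O(\eta)$ and $V>0$ on $[s_*-S-k,s_*]$, and that the angle between $\mathbf v(s_*)$ and $\mathbf n(s_*)$ tends to $\beta$. Then $\gamma(s_*)=|\Omega(s_*)|/V_\beta+o(\eta)$, and
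$$\Omega(s_*)=h(s_*)+\int_0^SX_\beta(\sigma)\,(\mathbf v'\wedge\mathbf n)(s_*-\sigma)\,d\sigma+o(\eta). \tag{10}$$
Here $h$ solves $h'=-c_\beta h_k$ and agrees with $\Omega$ on $[s_*-S-k,s_*-S]$.

**Proof.** The vectors $\mathbf n$ and $\mathbf v$ vary by $o(1)$ on the interval, and $\mathbf w\to0$. By (2), $c\to c_\beta$ and $|\mathbf r'|\to V_\beta$ uniformly, which gives the first assertion. The clipping is eventually inactive, so (6) gives, on $[s_*-S,s_*]$,
$$\Omega'=\mathbf v'\wedge\mathbf n-\mathbf x'\wedge\mathbf n+\mathbf r'\wedge\mathbf w/\rho=-c_\beta\Omega_k+\mathbf v'\wedge\mathbf n+o(\eta).$$
Variation of constants yields (10). $\Box$

Our lower bounds use the following *test maneuver*. The engagement starts in exact camouflage at angle $\beta$, so $\Omega=0$ for as long as the evader flies straight. Choose a unit vector $\mathbf j\perp\mathbf v(0)$ with $|\mathbf j\wedge\mathbf n(0)|=\ell_\beta$. During one interval of length $S$, the evader turns in the plane of $\mathbf v(0)$ and $\mathbf j$ with signed acceleration $\eta u(s)$, where $|u|\le1$. At other times it flies straight. Then $\mathbf v'=\eta u\,\mathbf j+o(\eta)$.

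Let $\eta\to0$ with $R$ proportional to $1/\eta$. Take $s_*=R/8$ and $u(s_*-\sigma)=\operatorname{sgn}X_\beta(\sigma)$ for $0\le\sigma\le S$. Since $|\Omega'|\le\eta+|\Omega_k|+2|\Omega|/\rho$, Gronwall's inequality gives $\Omega=O(\eta)$ up to time $s_*$, and (1) then gives $V>0$. Lemma 3 applies with $h=0$, so
$$\frac{\gamma(s_*)}\eta\longrightarrow\frac{\ell_\beta}{V_\beta}\int_0^S|X_\beta|\,d\sigma. \tag{11}$$

### D. Statement of result

We return to the original units.

**Definition.** Fix $d,\nu,k,m$. Motion camouflage is *sustained from level $\bar\Gamma$* if there are positive constants $C,\lambda,\eta_0,R_0$ with the following property. For every $\mu>0$, with $\tau=k/\mu$, and every engagement satisfying (A1)–(A4), there is a time $T\in[\rho(0)/4,\ 3\rho(0)/(1-\nu)]$ such that $\rho>0$ on $[0,T)$ and
$$\gamma(t)\le C\Big(1+\frac1{\mu\rho(t)}\Big)\big(\eta+e^{-\lambda\mu t}\big)\qquad(0\le t<T), \tag{12}$$
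$$\rho(T)\le\frac C\mu\big(\eta+e^{-\lambda\mu\rho(0)}\big). \tag{13}$$

**Proposition 1.** Consider the law (3), with $d\ge2$, $0<\nu<1$, $k=\mu\tau\ge0$ and $0<m\le\infty$.

1. If $k<\pi/2$, motion camouflage is sustained from some level $\bar\Gamma>-1$. If $k\ge\pi/2$, it is not sustained from any level, not even from $\bar\Gamma=-1$.
2. It is sustained from every level $\bar\Gamma<1$ if and only if $k<\pi/2$ and the frozen system locks. In particular, this holds if $k<\pi/2$ and one of (L1)–(L3) is satisfied.
3. Suppose that $\nu\le0.65$, or that $m\le(4/\pi)\arccos\nu$. Then it is sustained from every level $\bar\Gamma<1$ if and only if $k<\pi/2$.

**Proof.** For sufficiency in parts 1 and 2, take $T$ from Section III-B and work in scaled units. On $[s_0,T)$ we have $\gamma<\pi/2$, so $\gamma\le\pi|\Omega|/(2(1-\nu))$. Hence (7) and (8), together with $T\le s_1+S_2$, give (12) on this interval. On $[0,s_0]$, (12) holds after enlarging $C$. For large $R_0$, (7) and $s_1\le T\le s_1+S_2$ give the bounds on $T$, as well as $s_1\ge R/4$. Then (9) gives (13), after replacing $\lambda$ by $\lambda/4$.

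Now let $k\ge\pi/2$, and take $\beta=0$, so that $c_\beta=\ell_\beta=1$. If $X_0$ were integrable, its Laplace transform would satisfy $(\zeta+e^{-k\zeta})\hat X_0(\zeta)=1$ on the closed right half-plane. The first factor has a zero there, so $X_0$ is not integrable. The limit in (11) can therefore be made arbitrarily large by increasing $S$. But (12) would bound it by $C$. This completes part 1.

Next suppose that camouflage is sustained from every level. Take a constant $\mathbf v$, $N=0$ and $\eta=0$, and let $R\to\infty$. On bounded intervals of $s$, the solution converges to the frozen one. By (12), the frozen solution satisfies $\gamma\le Ce^{-\lambda s}$, so the system locks. Together with Lemma 1, this proves part 2.

Under the hypotheses of part 3, (L2) or (L3) holds for every $k<\pi/2$. $\Box$

**Remark.** Take $\tau=0$, $N=0$, $m=\infty$, and any evader satisfying (A1), with $\Gamma(0)<1$ and $\rho(0)>0$. Only the values of $\mathbf v$ on $[0,3\rho(0)/(1-\nu)]$ matter, so we may hold $\mathbf v$ constant afterwards. By uniform continuity, we can take $\eta\to0$ as $\mu\to\infty$. Hence the accessibility result of [2] holds with no assumption on the evader's curvature. In addition, camouflage persists in the sense of (12), and the miss distance is $o(1/\mu)$. $\Box$

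**Remark.** The locking condition cannot be omitted from part 2. Let $m=\infty$ and $1\le k<\pi/2$, and consider (5) with $L=1$, $a=\nu$ and $\alpha_0=-\pi/2$. In the limiting case $a=1$, direct integration gives
$$\alpha(3k)=-\tfrac\pi2+3k+\tfrac12\sin2k>\tfrac\pi2 .$$
So for $\nu$ close to $1$ we have $\alpha(3k)>\pi-\theta+k(1-a)$. Since $\alpha'\ge-(1-a)$, it follows that $\alpha>\pi-\theta$ on $[3k,4k]$. At a first later return to $\pi-\theta$, the value $\alpha_k$ would lie in $(\pi-\theta,\pi-\theta+k(1-a)]$. Then $\alpha'>0$, which is impossible at such a return. So $\alpha$ never returns to $I$.

If the system locked, every $\alpha_0\in I$ would lead to a limit in $\theta+2\pi\mathbb Z$. These equilibria are asymptotically stable, because $k\cos\theta<\pi/2$. The limit would thus be locally constant in $\alpha_0$, and hence equal to $\theta$ throughout $I$. This is a contradiction. $\Box$

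## IV. Worst-case performance

Fix the initial range $\rho(0)$ and a curvature bound $\kappa>0$. In this section $N=0$, and the evader has constant speed $\nu$ and measurable curvature at most $\kappa$.

Let $k<\pi/2$. If the frozen system locks, let $\bar\Gamma<1$ be arbitrary. Otherwise let $\bar\Gamma$ be close enough to $-1$ for Section III-B to apply. Put $t_\mu=\sqrt{\rho(0)/\mu}$. For large $\mu$, the time $T$ constructed there is the first time after $t_\mu$ at which $\rho$ or $\dot\rho$ vanishes. Taking suprema over all these evaders and all initial states with $\Gamma(0)\le\bar\Gamma$, define
$$E(\mu)=\sup\{\gamma(t):\ t_\mu\le t<T,\ \rho(t)\ge t_\mu\},\qquad D(\mu)=\sup\rho(T).$$
Finally, define $\psi_\beta$ by
$$\psi_\beta=1\ \text{ on }[0,k],\qquad \psi_\beta'(\sigma)=-c_\beta\Big(1-\frac k\sigma\Big)\psi_\beta(\sigma-k)\ \text{ for }\sigma>k .$$
By Lemma 2, applied for large $\sigma$, the functions $X_\beta$, $\psi_\beta$ and $\psi_\beta'$ decay exponentially, uniformly in $\beta$.

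**Proposition 2.** Under these assumptions, as $\mu\to\infty$ with $\tau=k/\mu$,
$$\mu E(\mu)\to\nu^2\kappa\,\sup_\beta\frac{\ell_\beta}{V_\beta}\int_0^\infty|X_\beta(\sigma)|\,d\sigma, \tag{14}$$
$$\mu^2D(\mu)\to\nu^2\kappa\,\sup_\beta\,\ell_\beta\int_0^\infty\sigma|\psi_\beta(\sigma)|\,d\sigma. \tag{15}$$
For $k\le1/e$, the limit (14) equals $\nu^2\kappa/(1-\nu)$ in every dimension. For $k=0$, the limit (15) equals
$$\begin{cases}\nu^2\kappa, & d=2,\ \nu\le1/\sqrt2,\\[2pt] \nu\kappa\big/\big(2\sqrt{1-\nu^2}\big), & d=2,\ \nu\ge1/\sqrt2,\\[2pt] \nu^2\kappa/(1-\nu^2), & d\ge3.\end{cases}$$

**Proof.** We use scaled units. Here $\eta=\nu^2\kappa/\mu$ and $R$ is proportional to $\mu$, so $e^{-\lambda\sqrt R}=o(\eta)$.

*Angular error.* Take any sequence of engagements with $\mu\to\infty$, and times $s_*<T$ with $s_*\ge\sqrt R$ and $\rho(s_*)\ge\sqrt R$. Pass to a subsequence along which the angle between $\mathbf v(s_*)$ and $\mathbf n(s_*)$ tends to some $\beta$. For each fixed $S$, (7) eventually gives $|\Omega|\le C\eta$ on $[s_*-S-k,s_*]$, with $C$ independent of $S$.

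In (10), Lemma 2 gives $|h(s_*)|\le Ce^{-\lambda S}\eta$. Also $|\mathbf v'\wedge\mathbf n|\le(\ell_\beta+o(1))\eta$, since $\mathbf v'\perp\mathbf v$. Letting $\mu\to\infty$ and then $S\to\infty$ proves the upper bound in (14). The lower bound follows from (11).

*Miss distance, upper bound.* Put $H=\mathbf r'\wedge\mathbf r=\rho\Omega$. At time $T$, either $\mathbf r=0$ or $\mathbf r\perp\mathbf r'$, so
$$\rho(T)=|H(T)|/|\mathbf r'(T)| .$$
Take any sequence of engagements with $\mu\to\infty$, and fix $S>k$. By (7)–(9) and $|\rho'|\le2$, we eventually have
$$|H(T-\sigma)|\le C(1+\sigma)\eta\qquad(0\le\sigma\le S+2k), \tag{16}$$
with $C$ independent of $S$. Together with (9), this shows that $\Omega(T-\sigma)\to0$ for each $\sigma>0$. Since $|\mathbf x'|\le|\Omega_k|\le2$, dominated convergence shows that $\mathbf x$ varies by $o(1)$ on $[T-S-k,T]$. The same is true of $\mathbf v$.

Pass to a subsequence with $\mathbf x(T)\to\mathbf x_\infty$ and $\mathbf v(T)\to\mathbf v_\infty$. Let $\mathbf n_\infty$ be the direction of $\mathbf x_\infty-\mathbf v_\infty$. These vectors form an exact camouflage state at some angle $\beta$, and
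$$\mathbf r(T-\sigma)\to\sigma V_\beta\mathbf n_\infty\quad\text{uniformly for bounded }\sigma\ge0. \tag{17}$$
Set
$$Z(\sigma)=\frac{H(T-\sigma)}{\eta V_\beta},\qquad G(\sigma)=\frac{\mathbf v'(T-\sigma)\wedge\mathbf n_\infty}\eta .$$
From $H'=\mathbf v'\wedge\mathbf r-\mathbf x'\wedge\mathbf r$, (6) and (17), we get
$$\frac{dZ}{d\sigma}=-\sigma G(\sigma)+\frac{c_\beta\,\sigma}{\sigma+k}Z(\sigma+k)+o(1)\quad\text{in }L^1(0,S).$$
Indeed, the remainder tends to zero for almost every $\sigma>0$, where the clipping is eventually inactive. It is uniformly bounded by (16), because $|\mathbf x'\wedge\mathbf r|\le\rho|\Omega_k|\le|H_k|$.

Now integrate $(\psi_\beta Z)'$ over $[0,S]$. We have $\psi_\beta'=0$ on $(0,k)$ and $\psi_\beta'(\sigma+k)=-c_\beta\sigma\psi_\beta(\sigma)/(\sigma+k)$. Hence
$$Z(0)=\int_0^S\sigma\psi_\beta G\,d\sigma+\psi_\beta(S)Z(S)+\int_S^{S+k}\psi_\beta'Z\,d\sigma+o(1). \tag{18}$$
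Here $|G|\le\ell_\beta+o(1)$ and $\rho(T)/\eta=|Z(0)|+o(1)$. By (16) and the decay of $\psi_\beta$ and $\psi_\beta'$, the second and third terms on the right of (18) vanish when we let $\mu\to\infty$ and then $S\to\infty$. Dividing lengths by $\mu$ gives the upper bound in (15).

*Miss distance, lower bound.* Use the test maneuver with $u(T_0-\sigma)=\operatorname{sgn}\psi_\beta(\sigma)$ for $0\le\sigma\le S$, where $T_0=R/V_\beta$ is the collision time in straight flight. The range at time $T_0-S$ is $V_\beta S$, so (9) shows that $T-(T_0-S)$ is bounded. The limiting state in (17) is therefore the initial one, and (17) gives $T-T_0\to0$.

Apply (18) with $S+1$ in place of $S$. The second and third terms are eventually zero, and
$$Z(0)\to\Big(\int_0^S\sigma|\psi_\beta|\,d\sigma\Big)\,\mathbf j\wedge\mathbf n(0).$$
Since $S$ and $\beta$ are arbitrary, (15) follows.

*Explicit values.* For $k\le1/e$, the non-oscillation argument in Lemma 1 gives $X_\beta>0$. Integrating the equation for $X_\beta$ then gives $\int_0^\infty|X_\beta|=1/c_\beta$. By (1), $c_\beta V_\beta\ge1-\nu$. Equality holds at $\beta=0$, where $\ell_\beta=1$. This evaluates (14).

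For $k=0$ we have $\psi_\beta=e^{-c_\beta\sigma}$, so the supremum in (15) is that of $\ell_\beta/c_\beta^2$. For $d\ge3$, this is $1/(1-\nu^2)$. For $d=2$, it is the maximum of $q/(1-\nu^2+\nu^2q^2)$ over $q\in[0,1]$, which is attained at $q=\min\{1,\sqrt{1-\nu^2}/\nu\}$. $\Box$

**Remark.** The order $1+\Gamma=O(\mu^{-2})$ is already visible in the estimates and simulations of [2]. By (14), the gain needed without delay to hold $1+\Gamma\le\epsilon$, over the times defining $E$, is asymptotic to $\nu^2\kappa/((1-\nu)\sqrt{2\epsilon})$ as $\epsilon\to0$. The proof in [2] prescribes a gain of at least $2\nu^2\kappa(1+\nu)^2/((1-\nu)^3\sqrt\epsilon)$. At $\nu=0.9$, that is about a thousand times larger. $\Box$

For a given small delay, the choice $\mu=1/(e\tau)$ gives $E=(e+o(1))\nu^2\kappa\tau/(1-\nu)$. We now compare this with arbitrary steering laws.

**Proposition 3.** For each $\tau>0$, let the pursuer use any strategy in which its unit velocity at time $t$ is determined by the initial state and the evader's path up to time $t-\tau$. Start from $\mathbf x(0)=\mathbf n(0)$ and $\mathbf v(0)=\nu\mathbf n(0)$. Let $t_1=t_1(\tau)\ge\tau$ tend to zero with $\tau$; for example, $t_1=t_\mu$ with $\mu=1/(e\tau)$. Then some evader of speed $\nu$ and curvature at most $\kappa$ forces
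$$\gamma(t_1)\ge(1-o(1))\frac{\nu^2\kappa\tau}{1-\nu}\qquad(\tau\to0).$$

**Proof.** Take two evaders that fly straight until time $t_1-\tau$ and then turn in opposite directions with curvature $\kappa$. The pursuer moves in the same way against both up to time $t_1$. At that time the two lines of sight differ by $O(\tau^2)$, and both tend to $\mathbf n(0)$. The evaders' velocities differ by a vector orthogonal to $\mathbf n(0)$, of length $2\nu\sin(\nu\kappa\tau)$. So for one of the two evaders,
$$|\mathbf w(t_1)|\ge(1-o(1))\nu^2\kappa\tau .$$

For this evader, it suffices to consider subsequences along which $\gamma(t_1)\to0$. Along them, $\mathbf x=(\nu+|\dot{\mathbf r}|)\mathbf n+o(1)$ at time $t_1$, so $|\dot{\mathbf r}|\to1-\nu$. The claim follows from $\gamma\ge|\mathbf w|/|\dot{\mathbf r}|$. $\Box$

## V. Connections to missile guidance

As observed in [2], [3], MCPG is pure proportional navigation with the range-dependent navigation gain $\mu\rho$. The capturability results of [16], [17] concern a constant navigation gain and no delay. The MCPG navigation gain vanishes with the range, and (15) measures the resulting miss.

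Near a collision course, $|H|/V$ is the zero-effort miss, and $\sigma\psi_\beta(\sigma)$ is its adjoint sensitivity to target acceleration at time-to-go $\sigma$. Such sensitivities are usually computed for a linearized engagement [15]. Proposition 2 shows that here they give the exact high-gain worst case of the nonlinear problem.

Without delay, the worst terminal geometry depends on the dimension. For $d\ge3$, the evader crosses the line of sight at a right angle and turns out of the plane of the engagement. For $d=2$, it moves along the line of sight if $\nu\le1/\sqrt2$, and obliquely to it otherwise.

## VI. Directions for further work

For the unclipped law with $\nu>0.65$, Proposition 1 reduces the global question to the scalar equation (5), but we have not found the exact parameter region in which that equation locks. Conditions (L1) and (L2) are only sufficient. The constants $C,\lambda,\eta_0,R_0$ come partly from compactness, and numerical values would be needed for a comparison with flight data. It would also be useful to let the pursuer's speed vary, as in [3], and to treat camouflage against a finite point.

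## References

[1] M. V. Srinivasan and M. Davey, "Strategies for active camouflage of motion," *Proc. R. Soc. Lond. B*, 259, 19–25, 1995.

[2] E. W. Justh and P. S. Krishnaprasad, "Steering laws for motion camouflage," *Proc. R. Soc. A*, 462, 2006; arXiv:math/0508023.

[3] P. V. Reddy, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage in three dimensions," *Proc. IEEE Conf. Decision and Control*, 2006; arXiv:math/0603176.

[4] P. V. Reddy, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage with sensorimotor delay," *Proc. IEEE Conf. Decision and Control*, 2007.

[5] K. S. Galloway, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage in a stochastic setting," *Proc. IEEE Conf. Decision and Control*, 2007.

[6] V. Raju and P. S. Krishnaprasad, "Motion camouflage in the presence of sensory noise and delay," *Proc. IEEE Conf. Decision and Control*, 2016.

[7] B. Wang and M. Krstic, "Nonholonomic directional pursuit and evasion: Global feedbacks," arXiv:2606.21742, 2026.

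[8] D. Patra, B. Jha and A. R. Hota, "Finite-time capture by a Dubins pursuer against unknown evader strategies," arXiv:2610.25007, 2026.

[9] N. D. Hayes, "Roots of the transcendental equation associated with a certain difference-differential equation," *J. London Math. Soc.*, 25, 226–232, 1950.

[10] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[11] M. Schanz and A. Pelster, "Analytical and numerical investigation of the phase-locked loop with time delay," arXiv:nlin/0501031.

[12] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*, Oxford University Press, 1991.

[13] E. M. Wright, "A non-linear difference-differential equation," *J. Reine Angew. Math.*, 194, 66–87, 1955.

[14] G. A. Leonov, D. V. Ponomarenko and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*, World Scientific, 1996.

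[15] P. Zarchan, *Tactical and Strategic Missile Guidance*, AIAA, 1990.

[16] I.-J. Ha, J.-S. Hur, M.-S. Ko and T.-L. Song, "Performance analysis of PNG laws for randomly maneuvering targets," *IEEE Trans. Aerospace and Electronic Systems*, 26, 1990.

[17] J.-H. Oh and I.-J. Ha, "Capturability of the 3-dimensional pure PNG law," *IEEE Trans. Aerospace and Electronic Systems*, 35, 1999.
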